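# The Local Marginal Polytope on Thin Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

*We ask on which graphs the LP relaxation of the min-sum problem is hard, and answer for every minor-closed class and every fixed number of labels from three up. Three families of graphs decide whether the relaxation is in NC or P-complete, and whether its vertices have bounded, polynomial or exponential denominators. It is P-complete already on graphs of pathwidth two, and the answers for three and for four labels differ. On the 2 × n grid with position-independent weights, the relaxation simulates any linear-time Turing machine. Hence its tightness for all n is undecidable, and for n given in binary it is provably harder than the problem it relaxes.*

## 1. Introduction

The pairwise *min-sum problem*, or MAP inference, asks for a labeling of a graph that minimizes a sum of unary and pairwise weights. Its standard LP relaxation optimizes over the *local marginal polytope* [19]. Průša and Werner [13] reduced every linear program to this relaxation with three labels. They later extended this to planar graphs [13], Potts interactions [14] and other relaxations [15].

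These reductions produce graphs of unbounded treewidth. When treewidth is bounded, dynamic programming solves the min-sum problem itself, even in NC (polylogarithmic time on polynomially many processors). Does the relaxation become equally easy? We show that it does not, and determine the graphs on which it does.

Three families of graphs matter:

- $\mathrm{Pend}_m$ is a path $u_1,\dots,u_m$ with a pendant triangle at every $u_t$.
- $\mathrm{Chain}_m$ is a path $u_1,\dots,u_{m+1}$ with, for every $t\le m$, a new vertex $v_t$ adjacent to $u_t$ and $u_{t+1}$.
- $\mathrm{Fan}_m$ is a path on $m$ vertices with a *hub* adjacent to all of them.

As a decision problem, the relaxation asks whether a given label of a given vertex has a positive pseudomarginal in some optimal solution. The weights are integers written in binary.

**Theorem 1.** *Fix a minor-closed class of graphs and a number of labels. Let $q(n)$ be the largest denominator of a vertex coordinate of the local marginal polytope, over graphs of order at most $n$ in the class. Then $q(n)$ and the complexity of the relaxation are as follows.*

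| The class contains | 3 labels | 4 or more labels |
|---|---|---|
| all $\mathrm{Pend}_m$ or all $\mathrm{Chain}_m$ | $2^{\Omega(n)}$, P-complete | $2^{\Omega(n)}$, P-complete |
| neither of these families, but all $\mathrm{Fan}_m$ | $n^{\Theta(1)}$, in NC | $2^{\Omega(n)}$, P-complete |
| none of the three families | $O(1)$, in NC | $O(1)$, in NC |

This separates the relaxation from the exact problem provided that NC ≠ P. Our second result gives a separation without any assumption. A *ladder model* is a label set $K$ with two tables $g_{\rm rung},g_{\rm rail}\colon K\times K\to\mathbb Z$. For every $n$, it defines the min-sum problem on the $2\times n$ grid with objective

$$\sum_{t=1}^{n} g_{\rm rung}(k_t,\ell_t)+\sum_{t=1}^{n-1}\big[g_{\rm rail}(k_t,k_{t+1})+g_{\rm rail}(\ell_t,\ell_{t+1})\big]. \tag{1}$$

The relaxation is *tight* if its optimal value equals the exact one.

**Theorem 2.** *Let $S\subseteq\{4,5,\dots\}$ be a set for which a deterministic multitape Turing machine decides $n\in S$ from the input $1^n$ in $O(n)$ steps. There is a ladder model whose relaxation fails to be tight exactly for $n\in S$. The model is computable from the machine and its time bound.*

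For example, some ladder model has a gap exactly when $n$ is composite.

Several earlier results are related. Linear programs of bounded treewidth can be solved to accuracy $\varepsilon$ in a nearly linear number of operations times $\log(1/\varepsilon)$ [5]. Linear programming stays P-complete when only the objective is part of the input [8]. Bounded treedepth and bounded coefficients give bounded denominators [3], which is close to the last row of Theorem 1. Fixing the interactions and giving only the size of the system in binary is an idea of Gottesman and Irani [6]. Other borrowed tools are credited where they are used.

## 2. The local marginal polytope

We follow the terminology of [13]. The graph $(V,E)$ consists of *objects* and *object pairs*, and $K$ is the set of *labels*. The polytope $\Lambda$ consists of the vectors $\boldsymbol\mu\ge\mathbf 0$ with

$$\sum_{\ell\in K}\mu_{uv}(k,\ell)=\mu_u(k),\qquad \sum_{k\in K}\mu_u(k)=1 \tag{2}$$

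for all objects $u$, neighbors $v$ of $u$ and labels $k$, where $\mu_{uv}(k,\ell)=\mu_{vu}(\ell,k)$. The relaxation minimizes $\langle\mathbf g,\boldsymbol\mu\rangle$ over $\Lambda$. If the graph is a tree, the vertices of $\Lambda$ are integral [19]. We write $\mu_u(A)=\sum_{k\in A}\mu_u(k)$.

To *forbid* a label or a label pair is to require that its pseudomarginal vanish. This defines a face of $\Lambda$. Let $A_1,A_2,\dots$ be disjoint sets of labels, and likewise $B_1,B_2,\dots$. One object pair can impose the equations

$$\mu_u(A_i)=\mu_v(B_i)\quad\text{for all } i \tag{3}$$

and nothing else on the unary pseudomarginals. To do so, forbid $(k,\ell)$ whenever, for some $i$, exactly one of $k\in A_i$ and $\ell\in B_i$ holds. An arbitrary $\boldsymbol\mu\in\Lambda$ violates each equation (3) by at most its mass on the forbidden label pairs.

## 3. The input graph

In this section we prove the upper bounds in Theorem 1.

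An *elimination of depth $h$* consists of $h$ rounds after which a forest remains. In each round, at most one object is deleted from each connected component of the current graph. Every component that arises thus has at most $h$ neighbors in the original graph. The elimination is *thin* if each final tree is joined to the rest of the original graph by at most two object pairs.

The first half of the next lemma is due to Dekker and Jansen [4]. We include the short argument.

**Lemma 3.** *For every $m$ there is $h$ such that each graph with no $\mathrm{Pend}_m$ minor and no $\mathrm{Chain}_m$ minor has an elimination of depth $h$. If the graph has no $\mathrm{Fan}_m$ minor either, the elimination can be chosen thin.*

*Proof.* A *necklace* of length $t$ is a sequence of $t$ disjoint connected sets of objects, each containing a cycle and each adjacent to the next. Contract every set onto a triangle. The connections to its predecessor and successor then meet either the same corner or different corners. If $t\ge 2m$, then $m$ of the sets are of the same kind, and they yield $\mathrm{Pend}_m$ or $\mathrm{Chain}_m$. So $t<2m$.

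In a connected graph, any two longest necklaces intersect. Otherwise we could join them by a shortest path and keep the longer half of each, obtaining length at least $t+1$. Graphs excluding a fixed planar minor have treewidth at most a constant $w$ [16]. By the Helly property of subtrees, one bag of a tree decomposition meets all longest necklaces. Deleting this bag takes at most $w+1$ rounds and shortens the longest necklace. After $h_0=2m(w+1)$ rounds no cycle is left.

Now exclude $\mathrm{Fan}_m$ too, and let $U$ be a final tree that has outside neighbors. Let $U'$ be the smallest subtree containing all objects of $U$ with an outside neighbor. Call an object *special* if it has an outside neighbor or has degree at least three in $U'$.

Consider a path in $U'$. Each special object on it reaches an outside neighbor, either directly or through its own branch of $U'$ off the path. If the path had $h_0m$ special objects, $m$ of them would reach the same neighbor, giving $\mathrm{Fan}_m$.

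Root $U'$ at a special object. In the $i$-th additional round, delete the special objects whose path to the root contains exactly $i$ special objects. These lie in different components, because the lowest common ancestor of two of them is special and already deleted. Fewer than $h_0m$ rounds are needed. No remaining tree is adjacent to three special objects, since it would then contain an object of degree at least three in $U'$. □

**Lemma 4.** *Fix $|K|$ and $h$. Let $\boldsymbol\mu$ be a vertex of $\Lambda$ for a graph with an elimination of depth $h$. If the elimination is thin, every coordinate of $\boldsymbol\mu$ has denominator $O(1)$. If $|K|=3$, every coordinate has denominator $|V|^{O(1)}$, whether or not the elimination is thin.*

*Proof.* We set up a linear system in real unknowns $p_u(k)$.

- The *object equations* are $p_u(K)=1$, and $p_u(k)=0$ whenever $\mu_u(k)=0$.
- The support of $\mu_{uv}$ is a bipartite graph on two copies of $K$. Each of its components with at least one edge, with sides $A$ and $B$, gives the *pair equation* $p_u(A)=p_v(B)$.

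A vector $\mathbf p$ solves this system if and only if it extends to a real solution of (2) that vanishes outside the support of $\boldsymbol\mu$. The extension is found along a spanning tree of each component. As $\boldsymbol\mu$ is a vertex, the extended solution is unique. Hence the only solution is $p_u=\mu_u$, and each pairwise pseudomarginal is a signed sum of at most $2|K|$ unary ones. It suffices to bound the denominators of $\mu_v$ for one arbitrary object $v$.

*Reduction to trees.* Say that an affine subspace has *height* at most $H$ if it is defined by equations whose coefficients and right-hand sides are integers of absolute value at most $H$. Intersections preserve this bound. In bounded dimension, Cramer's rule applied to an independent subsystem shows that a coordinate projection has height polynomial in $H$. It also shows that a single point of height at most $H$ has denominators polynomial in $H$.

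Delete $v$ first, and then follow the given elimination. The depth becomes $h+1$. In the thin case, each final tree now has at most three outgoing pairs.

For a component $U$ that arises, let $Y$ be its set of at most $h+1$ outside neighbors. Take the pair equations of the pairs meeting $U$ and the object equations of $U\cup Y$. Let $L(U)$ be the projection of their solution set to the unknowns of $Y$.

Suppose that deleting $x$ splits $U$ into $U_1,U_2,\dots$. Then $L(U)$ is obtained by intersecting the conditions $L(U_i)$ with some of the original equations on $Y\cup\{x\}$, and projecting out $p_x$. For the first deletion, $x=v$, this intersection is the single point $\mu_v$. The dimensions and the number of rounds are bounded. So it remains to show, for each final tree $U$, that $L(U)$ has height $O(1)$ in the thin case and $O(|V|+|E|)$ for three labels.

*The thin case.* Give each outgoing pair its own copy of its outer object. The result is a tree, and the solution set is the unary part of the affine hull of a face of its local marginal polytope. The projection to the copies is therefore the affine hull of 0/1 vectors in dimension at most $3|K|$. There are finitely many such subspaces, and $L(U)$ results from one of them by equating copies.

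*Three labels.* If a pair inside $U$ has three pair equations, they say that its two objects agree up to a permutation of labels. Merge the two objects; $U$ remains a tree. Every other pair inside $U$ has at most two equations, and their sum follows from the object equations. So we may keep at most one equation for each pair inside $U$.

For every $u\in U$, use the normalization to eliminate $p_u(3)$. The coefficient vector of any equation at $u$ is then one of

$$(0,0),\quad \pm(1,0),\quad \pm(0,1),\quad \pm(1,1). \tag{4}$$

The subspace $L(U)$ is defined by those linear combinations of the equations that cancel at every object of $U$. We claim that the multiplier vectors $\boldsymbol\rho$ of such combinations are spanned by ones with entries in $\{0,\pm1\}$. This gives height $O(|V|+|E|)$.

Let $\boldsymbol\rho\neq\mathbf 0$, and select an equation in its support with multiplier $1$. Consider an object of $U$ where this equation has a nonzero coefficient vector. Since $\boldsymbol\rho$ cancels there, its support contains either another equation with a parallel vector or two equations with the other two directions in (4). Select this equation, or these two, with signs $\pm1$ that make the sum cancel at the object. Continue in the same way at the other ends of the newly selected equations.

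Because $U$ is a tree with at most one equation per pair, no object is reached twice. We end with a nonzero cancelling vector with entries in $\{0,\pm1\}$, supported inside the support of $\boldsymbol\rho$. Subtracting a multiple of it shrinks the support of $\boldsymbol\rho$, and the claim follows by induction. □

The two lemmas give the upper bounds on $q(n)$. They also give the algorithm. Let $K'$ be the set of distributions on $K$ whose entries have denominators within the bound of Lemma 4. This set has polynomial size. For given $\mu_u,\mu_v\in K'$, the cheapest $\mu_{uv}$ solves a transportation problem of constant dimension.

Restricting every $\mu_u$ to $K'$ thus turns the relaxation into an exact min-sum problem with label set $K'$, and loses no optimal vertex. The graph has bounded treewidth, so a binary tree decomposition of bounded width and logarithmic depth can be found in NC [2]. Dynamic programming on it yields the optimal value in NC. A second run, restricted to $\mu_u(k)>0$, answers the decision problem.

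Finally, three labels on $\mathrm{Fan}_m$ already give $q(n)=\Omega(n)$. With hub $o$ and path $u_1,\dots,u_m$, impose

$$\mu_{u_t}(2)=\mu_o(1),\qquad \mu_{u_{t+1}}(1)=\mu_{u_t}(\{1,2\}),\qquad \mu_{u_1}(1)=\mu_{u_m}(3)=0.$$

This defines a nonempty face on which $\mu_o(1)=1/m$.

## 4. Encoding a cube

Here we finish the proof of Theorem 1. All hard cases come from one polytope, the limiting case of the Klee–Minty cube [11]:

$$Q_m=\{\,\mathbf x\in[0,1]^m \mid x_t/2\le x_{t+1}\le 1-x_t/2,\ \ t<m\,\}. \tag{5}$$

### 4.1. Elementary constructions

SAME and SWAP are instances of (3). The first makes the distributions of two objects equal. The second makes them equal after exchanging labels 1 and 2.

FOLD, from $u$ to $v$, forbids $(1,\ell)$ for $\ell\notin\{1,2\}$ and $(2,\ell)$ for $\ell\in\{1,2\}$. The mass of label 1 must fit into $\{1,2\}$, that of label 2 must fit into the complement, and the rest is free. So FOLD imposes exactly

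$$\mu_u(1)\le\mu_v(\{1,2\})\le1-\mu_u(2). \tag{6}$$

**Lemma 5.** *The map $x_t=\mu_{u_t}(\{1,2\})$ takes a face of $\Lambda$ onto $Q_m$ for $\mathrm{Pend}_m$ and $\mathrm{Chain}_{m-1}$ with three labels, and for $\mathrm{Fan}_{2m}$, with path $u_1,u_1',\dots,u_m,u_m'$, with four labels.*

*Proof.* On $\mathrm{Pend}_m$, put SAME, SAME and SWAP around each triangle. Like the EQUALITY construction of [13], this imposes $\mu_{u_t}(1)=\mu_{u_t}(2)=x_t/2$. Put FOLD along the path.

On $\mathrm{Chain}_{m-1}$, put SWAP between $u_t$ and $v_t$, and FOLD from both to $u_{t+1}$. This imposes $a\le x_{t+1}\le1-a$ with $a=\max\{\mu_{u_t}(1),\mu_{u_t}(2)\}$. We have $a\ge x_t/2$, and equality is attainable.

On $\mathrm{Fan}_{2m}$, put SAME between $u_t$ and $u_t'$, and FOLD from $u_t'$ to $u_{t+1}$. Let the pairs at the hub $o$ impose

$$\mu_{u_t}(\{1,3\})=\mu_o(1)=\mu_{u_t'}(\{2,3\}).$$

Then $\mu_{u_t}(1)=\mu_{u_t}(2)$, so $\mathbf x\in Q_m$. Conversely, any $\mathbf x\in Q_m$ is obtained from $\mu_o(1)=\frac12$ and $\mu_{u_t}=\frac12(x_t,\,x_t,\,1-x_t,\,1-x_t)$. □

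Surplus labels can be forbidden. The point $x_t=2^{1-t}$ is a vertex of $Q_m$, so it is the image of a vertex of $\Lambda$. This proves $q(n)=2^{\Omega(n)}$.

### 4.2. The reduction

In the *superincreasing knapsack problem* we are given an integer $b$ and positive integers $a_1,\dots,a_r$ with $a_i>a_1+\dots+a_{i-1}$. We must decide whether $b$ is a subset sum. Karloff and Ruzzo [10] proved this P-complete under logarithmic-space reductions.

Equivalently, we ask whether $s=2b-\sum_ia_i$ is a signed sum $\sum_i\pm a_i$. A signed sum has the sign of its largest term. So a number $d$ is a signed sum of $a_1,\dots,a_i$ if and only if $|d|-a_i$ is a signed sum of $a_1,\dots,a_{i-1}$. A similar recursion underlies the P-completeness of list scheduling [7].

We show that optimizing over $Q_m$ carries out this recursion. In the coordinates $\xi_t=1-2x_t$, the cube is given by

$$|\xi_1|\le1,\qquad |\xi_{t+1}|\le(1+\xi_t)/2.$$

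Maximize $\sum_t2^tc_t\xi_t$ by eliminating $\xi_m,\xi_{m-1},\dots,\xi_2$ in turn. The maximum of $2^{t+1}d\,\xi_{t+1}$ for fixed $\xi_t$ is $2^t|d|(1+\xi_t)$. So we are left with a constant plus $2d_1\xi_1$, where

$$d_m=c_m,\qquad d_t=c_t+|d_{t+1}|. \tag{7}$$

Take $m=r+2$, $c_m=s$, $c_{i+1}=-a_i$ and $c_1=-\frac12$. Then $d_2$ is an integer that vanishes exactly when the knapsack instance is solvable, and $d_1=|d_2|-\frac12$. Hence every optimum has $x_1=1$ if the instance is solvable, and $x_1=0$ if it is not.

Give labels 1 and 2 of $u_t$ the weight $2^tc_t$. Nonzero vertex coordinates of $\Lambda$ are at least $2^{-O(|V|+|E|)}$ by Hadamard's inequality. Therefore, as in [13], a power of two of polynomial length, used as the weight of everything forbidden, confines all optima to the face of Lemma 5. Label 1 of $u_1$ is then positive in some optimum if and only if the instance is solvable.

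The reduction uses logarithmic space, and the problem is in P by linear programming. This proves Theorem 1. Computing the optimal value is P-hard as well, with two queries: adding 1 to the weights of labels 1 and 2 of $u_1$ changes the value exactly when the instance is solvable.

## 5. Reducing a computation to linear optimization on a ladder

In this section we prove Theorem 2. Fix the set $S$ and write $n=T+4$.

### 5.1. A convex description of the computation

The first step is to express a computation by iterating one convex relation. Such iterations are studied as linear-constraint loops [1]. Machines have been simulated by integer loops [9], and undecidable dynamics by the optimal solutions of convex control problems [12]. We need a version over the reals with exact timing. It combines the stack encoding of Siegelmann and Sontag [17] with complementary slackness. We use it as a tool and claim no priority for it.

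**Lemma 6.** *One can compute rational polytopes $X,X'\subseteq\mathbb R^d$ and $R\subseteq\mathbb R^d\times\mathbb R^d$ with the following property. For every $T\ge0$, we have $T+4\in S$ if and only if there is a run, that is, a sequence $\mathbf x_0,\dots,\mathbf x_T$ with $\mathbf x_0\in X$, $(\mathbf x_{t-1},\mathbf x_t)\in R$ and $\mathbf x_T\in X'$.*

*Proof.* Replace each tape by two binary stacks, and let the machine idle once it halts. Code a stack with bits $b_1,b_2,\dots$, top first, by $s=\sum_i(2b_i+1)4^{-i}\in[0,1)$. A configuration is a vector $\mathbf z$ consisting of the stack codes and the indicator vector of the state.

Let $\mathbf z_0$ be the initial configuration for the input $1^4$. Let *Push* add one input symbol, and let *Step* perform one machine step. For a suitable constant $c$, we have $T+4\in S$ if and only if $\mathit{Step}^{c(T+1)}(\mathit{Push}^T(\mathbf z_0))$ is accepting.

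Both maps are compositions of *layers* $\mathbf z\mapsto(\mathbf W\mathbf z+\mathbf b)^+$ with rational data, where $x^+=\max\{x,0\}$. Indeed, *Push* is affine. For *Step*, put $\sigma(x)=x^+-(x-1)^+$. Then $\sigma(4s)$ indicates a nonempty stack and $\sigma(4s-2)$ indicates top bit 1. The indicator $\eta$ of a transition rule is a conjunction of such bits, their negations and a state bit. A conjunction of $r$ bits equals $(\text{their sum}-r+1)^+$. The new state bits are sums of rule indicators. The new stack code is the sum over all rules of $(s'-4(1-\eta))^+$, where $s'$ is the update prescribed by the rule, one of

$$s,\quad (s+1)/4,\quad (s+3)/4,\quad 4s-1,\quad 4s-3.$$

After adding scratch coordinates, all layers act on one space $\mathbb R^D$, and all vectors occurring in computations lie in a fixed box $[0,\beta]^D$.

Choose a rational $\gamma>0$ with $\gamma\|\mathbf W^\top\mathbf y\|_\infty\le\frac12$ for all layers and all $\mathbf y\in[0,\frac32]^D$. Let $\Omega$ be the box of triples $(\mathbf z,\mathbf w,e)$ with $\mathbf z\in[0,\beta]^D$, $\mathbf w\in[-\frac12,\frac12]^D$ and $|e|\le\beta D$. For each layer, relate $(\mathbf z,\mathbf w,e)\in\Omega$ to $(\mathbf z',\mathbf w',e')\in\Omega$ if some $\mathbf y$ satisfies

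$$\begin{gathered}\mathbf z'\ge\mathbf W\mathbf z+\mathbf b,\qquad \mathbf 0\le\mathbf y\le\mathbf 1+\mathbf w',\\ \mathbf w=\gamma\mathbf W^\top\mathbf y,\qquad e=\gamma\big(e'+\langle\mathbf 1,\mathbf z'\rangle-\langle\mathbf b,\mathbf y\rangle\big).\end{gathered} \tag{8}$$

This relation is a polytope. Put $\Delta=e-\langle\mathbf w,\mathbf z\rangle$, and define $\Delta'$ likewise. Given the equation for $\mathbf w$, the equation for $e$ is equivalent to

$$\Delta/\gamma=\Delta'+\langle\mathbf 1+\mathbf w'-\mathbf y,\ \mathbf z'\rangle+\langle\mathbf y,\ \mathbf z'-\mathbf W\mathbf z-\mathbf b\rangle. \tag{9}$$

Both scalar products in (9) are between nonnegative vectors.

Call a triple *initial* if $\mathbf z=\mathbf z_0$ and $e=\langle\mathbf w,\mathbf z_0\rangle$, and *final* if $\mathbf w=\mathbf 0$ and $e=0$. Both conditions are linear, and both imply $\Delta=0$. So along any chain of relations (8) from an initial triple to a final one, all scalar products in (9) vanish. Since $1+w_i'>0$, each coordinate has $z_i'=0$ or $z_i'=(\mathbf W\mathbf z+\mathbf b)_i$. Thus $\mathbf z'=(\mathbf W\mathbf z+\mathbf b)^+$, and the chain follows the true computation.

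Conversely, the true computation extends to such a chain. Start at its end with $\mathbf w=\mathbf 0$ and go backwards. Take $y_i=1+w_i'$ if $z_i'>0$ and $y_i=0$ otherwise, and put $e=\langle\mathbf w,\mathbf z\rangle$ throughout. The choice of $\gamma$ keeps the triples in $\Omega$.

Composing these relations gives polytopes $R_1$ for *Push* and $R_2$ for $\mathit{Step}^c$. We need $T$ moves of $R_1$ followed by $T+1$ moves of $R_2$, and we run the two phases side by side. Let $\mathbf x=(\omega_1,\bar\omega,\omega_2)\in\Omega^3$.

- $R$ moves $\omega_1$ by $R_1$, keeps $\bar\omega$ fixed, and moves $\omega_2$ by $R_2$.
- $X$ requires that $\omega_1$ is initial and $(\bar\omega,\omega_2)\in R_2$.
- $X'$ requires that $\omega_1=\bar\omega$ and that $\omega_2$ is final with accepting-state coordinate 1. □

### 5.2. Tolerating errors

The weights of a ladder model are finite and do not grow with $n$, so the relaxation may violate constraints at a fixed price. We must make sure that this never pays.

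We pass to the form of von Neumann's production model [18]. Let $\mathbf A,\mathbf B\in\mathbb N^{I\times J}$, where $J$ is partitioned into *first*, *middle* and *last* indices. Assume that $\mathbf A$ vanishes on the first columns and $\mathbf B$ on the last. A *plan* is a sequence $\boldsymbol\lambda_0,\dots,\boldsymbol\lambda_{T+1}\in\mathbb R^J_{\ge0}$ with $\boldsymbol\lambda_0$ supported on first indices, $\boldsymbol\lambda_{T+1}$ on last indices, and the others on middle indices. Its *error* is

$$\delta=\sum_{t=0}^{T}\|\mathbf B\boldsymbol\lambda_t-\mathbf A\boldsymbol\lambda_{t+1}\|_1. \tag{10}$$

**Lemma 7.** *One can compute such $\mathbf A,\mathbf B$ and a first index $j_0$ with the following property. If $T+4\in S$, some plan has $\delta=0$ and $\lambda_0(j_0)>0$. If $T+4\notin S$, every plan has $\lambda_0(j_0)\le\delta$.*

*Proof.* Translate the state space of Lemma 6 so that all coordinates are nonnegative. As column pairs $(\mathbf A_j,\mathbf B_j)$ take the following vectors, scaled to be integral:

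- first: $(\mathbf 0,(1,\mathbf x))$ for the vertices $\mathbf x$ of $X$;
- middle: $((1,\mathbf x),(1,\mathbf x'))$ for the vertices $(\mathbf x,\mathbf x')$ of $R$;
- last: $((1,\mathbf x),\mathbf 0)$ for the vertices $\mathbf x$ of $X'$.

In a nonzero plan with $\delta=0$, the vectors $\mathbf B\boldsymbol\lambda_t$ are a common positive multiple of $(1,\mathbf x_t)$ for a run $(\mathbf x_t)$. Every run arises in this way. Put $\tau=\langle\mathbf 1,\boldsymbol\lambda_{T+1}\rangle$. A plan with $\delta=0$ and $\tau>0$ therefore exists exactly when $T+4\in S$.

We claim that for a computable integer $C\ge1$, independent of $T$,

$$T+4\notin S\quad\Longrightarrow\quad\tau\le C^{T+1}\delta\ \text{ for all plans}. \tag{11}$$

Consider the pointed cone of plans together with slack vectors $\mathbf s_t,\mathbf s_t'\ge\mathbf 0$ such that $\mathbf B\boldsymbol\lambda_t-\mathbf A\boldsymbol\lambda_{t+1}=\mathbf s_t-\mathbf s_t'$. Its matrix has $|I|(T+1)$ rows of bounded norm. By Cramer's rule and Hadamard's inequality, we can choose $C$ so that each extreme ray has an integer generator with $\tau\le C^{T+1}$. Such a generator either has total slack at least 1, or has no slack and hence $\tau=0$. Thus $\tau$ is at most $C^{T+1}$ times the total slack on the whole cone, which gives (11).

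To cancel the factor $C^{T+1}$, add one row, a first index $j_0$ and a middle index $j_1$. In the new row, $\mathbf B$ has the entry $C$ at $j_0$ and $j_1$, and $\mathbf A$ has the entry 1 at $j_1$ and at all last indices. All other new entries are zero.

Write $\theta_0=\lambda_0(j_0)$, $\theta_t=\lambda_t(j_1)$ for $1\le t\le T$, and $\theta_{T+1}=\tau$. The new row contributes the error $\delta_{\rm new}=\sum_t|C\theta_t-\theta_{t+1}|$, and the old rows contribute $\delta_{\rm old}$. If $T+4\in S$, take $\theta_t=C^{t-T-1}\tau$. Otherwise (11) gives

$$\theta_0\le C^{-T-1}\tau+\delta_{\rm new}\le\delta_{\rm old}+\delta_{\rm new}=\delta.\qquad\square$$

### 5.3. The model

Let $r$ bound the column sums of $\mathbf A$ and $\mathbf B$. Each $j\in J$ gets $r$ *copies* $p=(j,\nu)$ with $\nu\in\mathbb Z_r$, and we write $p^+=(j,\nu+1)$. Choose partial maps $a,b$ from copies to $I$ such that exactly $A_{ij}$ copies of $j$ have $a(p)=i$ and exactly $B_{ij}$ have $b(p)=i$. Let $p_0=(j_0,0)$.

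The *symbols* are a blank and $H_p,M_p,O_p,D_p$ for every copy $p$. Each symbol gives two labels, an upper and a lower version. A rung forbids everything except the upper version of a symbol above the lower version of the same symbol. We write $H_p^t$ for the pseudomarginal of the upper version of $H_p$ in the upper object of column $t$, and similarly for the other symbols.

A rail forbids mixing the two versions. Between upper versions it imposes

$$M_p^t=D_p^{t+1},\qquad H_p^t=O_p^{t+1},\qquad \sum_{b(p)=i}O_p^t=\sum_{a(p)=i}M_p^{t+1}\quad(i\in I). \tag{12}$$

Between lower versions it imposes equations which, through the rungs, read

$$M_{p^+}^t=D_p^{t+1},\qquad H_p^t=M_p^{t+1}. \tag{13}$$

In each of (12) and (13), no symbol occurs twice on the same side, so both have the form (3).

For $n\ge2$ we also forbid some symbols, in both versions and in both objects of a column:

- $H_{(j,\nu)}$ in column 1 if $j$ is not first, and in the other columns if $j$ is first;
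- $D_{(j,\nu)}$ in column $n$ if $j$ is not last, and in the other columns if $j$ is last;
- every $M_p$ in column $n$.

Everything forbidden gets a finite weight $g_\infty\ge2$, chosen below. The symbol $H_{p_0}$ gets the weight $-1$ in both objects of column 1. All other weights are zero.

These weights can be written in the form (1). The unary weights in column $t$ are $\psi+[t=1]\psi'+[t=n]\psi''$ for fixed functions $\psi,\psi',\psi''$. The term $\psi$ goes into the rung table. For $\psi'$, use on each rail the identity

$$\psi'(k_1)=\sum_{t=1}^{n}\psi'(k_t)-\sum_{t=1}^{n-1}\psi'(k_{t+1}).$$

Its first sum goes into the rung table and its second into the rail table. The term $\psi''$ is symmetric. By (2), this rewriting also preserves the relaxed objective.

*Proof of Theorem 2.* For $n=1$ the graph is a tree and the relaxation is tight. Let $n\ge2$.

The exact optimum is 0. The blank labeling costs 0, and a labeling that uses something forbidden costs at least $g_\infty-2\ge0$. No other labeling has $H_{p_0}$ in column 1, because column 2 would have to carry both $O_{p_0}$ and $M_{p_0}$.

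Suppose $n\in S$, and take the error-free plan of Lemma 7. For $2\le t\le n-1$ and all copies $p$ of $j$, set

$$H_p^{t-1}=M_p^t=O_p^t=D_p^{t+1}=\lambda_{t-2}(j). \tag{14}$$

Give all other non-blank symbols the value zero. Scale the plan so that the values in each column sum to at most 1, and give the remainder to the blank. Then (12) and (13) hold; at the two ends this uses $\mathbf A\boldsymbol\lambda_0=\mathbf 0$ and $\mathbf B\boldsymbol\lambda_{T+1}=\mathbf 0$. Nothing forbidden is used and $H_{p_0}^1>0$, so the relaxed optimum is negative.

Suppose $n\ge4$ and $n\notin S$. Take any $\boldsymbol\mu\in\Lambda$, and let $\varepsilon$ be its total mass on forbidden labels and label pairs. The constants in $O(\cdot)$ below are computable and depend neither on $n$ nor on $g_\infty$.

Define a plan by $\lambda_{t-2}(j)=H^{t-1}_{(j,0)}$ if $j$ is permitted at step $t-2$, and by $\lambda_{t-2}(j)=0$ otherwise. Each equation in (12) and (13) holds up to a constant times the forbidden mass in and between its two columns. The equations without sums link all the pseudomarginals in (14) to each other, over all copies of $j$. If $j$ is not permitted at step $t-2$, then $H_p$ is forbidden in column $t-1$ or $D_p$ is forbidden in column $t+1$. In either case, (14) holds up to a constant times the forbidden mass in and between columns $t-1,t,t+1$.

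Substituting into the last equation of (12) and summing over $t=2,\dots,n-2$ gives $\delta=O(\varepsilon)$. By Lemma 7,

$$H^1_{p_0}=\lambda_0(j_0)=O(\varepsilon).$$

The bound $H^1_{p_0}=O(\varepsilon)$ also holds for $n=2$ and $n=3$. There, $H^1_{p_0}$ is linked to the forbidden $M^2_{p_0}$ and $D^3_{p_0}$, respectively.

So for every $n\ge2$ outside $S$, the total mass on labels of weight $-1$ is at most $\kappa\varepsilon$, for a computable integer $\kappa$. With $g_\infty=\max\{\kappa,2\}$, the objective is nonnegative on $\Lambda$ and the relaxation is tight. □

## 6. Consequences

Most importantly, relaxing a min-sum problem can make it harder. By Theorem 1, the three-label relaxation is P-complete on cactus graphs, on outerplanar graphs and on graphs of pathwidth two, where the exact problem is in NC. Theorem 2 gives the following unconditional statement.

**Corollary 8.** *It is undecidable whether the relaxation of a given ladder model is tight for all $n$. For one fixed ladder model, deciding tightness for $n$ given in binary is EXPTIME-complete.*

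*Proof.* For the first claim, let $S$ consist of those $n\ge4$ for which a given machine halts on the empty input within $n$ steps.

For the second, padding gives an EXPTIME-complete language of binary words $w$ that is decidable in time $O(2^{|w|})$. Let $S$ consist of the numbers $n\ge4$ with binary expansion $1w$ for $w$ in the language. Converting $1^n$ to binary takes $O(n)$ steps, so Theorem 2 applies. Membership in EXPTIME follows by solving a linear program of size $O(n)$. □

In contrast, the exact optimum of any fixed ladder model takes $O(\log n)$ min-plus matrix products. It is thus computable in time polynomial in $\log n$. For the model of Corollary 8, the time hierarchy theorem shows that the relaxed optimum is not.

It was suggested in [13] that three labels and four or more differ little in complexity. Theorem 1 identifies the minor-closed classes on which they do differ. One example is the class of graphs in which a single object meets all cycles. There, three labels give polynomial denominators and a problem in NC, while four labels give exponential denominators and a P-complete problem. More than four labels change nothing in the classification.

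Our lower bounds concern exact solutions. The reduction in §4 uses long weights, and the gaps in §5 are exponentially small in $n$, so neither conflicts with fast approximation [5]. We have not classified the two-label case on graphs of unbounded treewidth. The number of labels in Theorem 2 depends on the machine, and we do not know the least number for which Corollary 8 holds.
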